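# Value iteration in minimax dual control: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article revisits the value-iteration theorem of Kjellqvist (2023) for systems where each measurement is compatible with a bounded number of states and the worst-case stage cost is nonnegative. Under these two assumptions alone the theorem is false: we give a system whose value iteration is bounded although every strategy has infinite cost. We then prove the theorem for exactly the systems for which it is true, namely those whose iteration is unbounded or has a limit satisfying the Bellman inequality. The proof rests on one identity, which splits off the first time step and treats finite and infinite horizons together.

All the original conclusions hold if, as functions of the input, the transition costs are lower semicontinuous and the worst-case stage cost has compact sublevel sets. This covers the integrator with magnitude measurements and quadratic cost.

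## 1 Introduction

This article asks when value iteration solves an infinite-horizon minimax problem with ambiguous measurements. The motivating case is the scalar system

$$x_{t+1}=x_t+u_t+w_t,\qquad y_t=|x_t|. \tag{1}$$

Given $\gamma>0$, one seeks a causal controller and a real-valued function $\beta$ such that

$$\sum_{t=0}^N(x_t^2+u_t^2)\le\gamma^2\sum_{t=0}^N w_t^2+\beta(x_0) \tag{2}$$

for all horizons, initial states and disturbances. Kjellqvist (2023) summarizes the past by $y_t$ and one accumulated cost for each sign $s=\pm1$ of the state:

$$r^s_{t+1}=y_t^2+u_t^2+\max_{\sigma=\pm1}\big\{r_t^\sigma-\gamma^2(sy_{t+1}-\sigma y_t-u_t)^2\big\},\qquad r_0^s=0. \tag{3}$$

The main theorem of that paper (Theorem 5 in the arXiv version) concerns a general class of such systems. It asserts that the optimal cost is finite precisely when value iteration on this summary is bounded, and that the limit then gives the optimal cost and an optimal controller.

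**That theorem is false as stated, so no proof of the unmodified statement is possible.** Consider a controller that pays one unit whenever a timer runs out, and then resets the timer to any positive integer. It can postpone its next payment beyond any given horizon, yet it must pay infinitely often. Example 1 makes this precise.

We give a short proof of the theorem under a condition that is both necessary and sufficient. For the integrator the condition always holds, and we obtain the following.

**Proposition 1.** *For the system (1) and any $\gamma>0$, the following are equivalent.*

1. *Some causal controller achieves (2).*
2. *The value iteration of Section 2.3, with stage cost $x^2+u^2-\gamma^2w^2$, is bounded.*
3. *A time-invariant feedback $u_t=\eta(r_t^{+1},r_t^{-1},y_t)$ achieves (2).*

### 1.1 Related work

**Minimax control.** Information states for minimax problems go back to Witsenhausen (1966) and Bertsekas and Rhodes (1973). We follow James and Baras (1995) in treating an arbitrary initial information state as a cost already incurred. The finite-dimensional state and its update are due to Kjellqvist (2023), who generalized Rantzer (2021).

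**Value iteration for dual control.** The proof in Kjellqvist (2023) has three stages. It represents a worst-case history function by a finite vector, invokes finite-horizon dynamic programming, and builds a time-varying policy from summable tolerances. The last stage presupposes that the limit of the iteration satisfies the Bellman inequality. Kjellqvist and Rantzer (2024, Theorem 1) follow the same route for quadratic costs, a setting to which our counterexample does not belong. Rantzer (2025, Proposition 7) sketches the finite-horizon induction.

**Nonnegative-cost dynamic programming.** Strauch (1966) showed that finite-horizon values can converge to the wrong limit, and our timer adapts his countdown construction. The least-fixed-point property, the fixed-point test for convergence and the use of compactness are classical; see Bertsekas (1977) and Bertsekas (2015, Example 2 and Proposition 4). The invariant-set step in our proof is in the spirit of Bertsekas (1972). We claim none of these principles as new, and we use no cited result in the proofs.

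### 1.2 Contributions

Theorem 3 uses only the two original assumptions. It contains the valid part of the original theorem, the accompanying approximation theorem, and an exact criterion for the remaining assertions. Its proof is shorter in three ways.

- One identity, Proposition 2, replaces the history functions and their forward recursion.
- Minimizing this identity gives both the finite-horizon recursion and the infinite-horizon Bellman equation.
- One invariant sublevel set replaces the summable tolerances.

Example 1 shows that the criterion can fail. Theorem 4 verifies it under a semicontinuity and compactness assumption on the problem data.

### 1.3 Notation

We write $y_{0:t}=(y_0,\dots,y_t)$, and $\mathbf 1$ is the vector of ones. Inequalities between vectors or functions hold entrywise or pointwise. Value functions take values in $[-\infty,\infty]$, with $\sup\emptyset=-\infty$ and $\infty+1=\infty$.

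## 2 Minimax dual control

This section states the problem, derives the identity, and applies it to value iteration.

### 2.1 Problem formulation

Let $\mathcal X,\mathcal U,\mathcal W$ be nonempty sets, and consider

$$x_{t+1}=f(x_t,u_t,w_t),\qquad y_t=h(x_t), \tag{4}$$

with $\mathcal Y=h(\mathcal X)$ and stage cost $l:\mathcal X\times\mathcal U\times\mathcal W\to\mathbb R$. A causal controller may use its earlier inputs, but these are determined by earlier measurements. A *strategy* is therefore a map $\pi$ from nonempty finite sequences in $\mathcal Y$ to $\mathcal U$, applied as $u_t=\pi(y_{0:t})$. The optimal cost is

$$J_\star(y)=\inf_\pi\ \sup\Big\{\sum_{t=0}^N l(x_t,u_t,w_t):\ N\ge0,\ h(x_0)=y,\ w_{0:N}\in\mathcal W^{N+1}\Big\}. \tag{5}$$

The two original assumptions are as follows.

**Assumption 1.** $\sup_w l(x,u,w)\ge0$ for all $x$ and $u$.

**Assumption 2.** There is a finite $M$ such that every preimage $h^{-1}\{y\}$ can be listed as $\xi^1(y),\dots,\xi^M(y)$, with repetitions allowed.

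**Example 1 (Timer).** Let $\mathcal X=\mathcal U=\{0,1,2,\dots\}$, let $\mathcal W$ be a single point, and let $h(x)=x$. Put

$$f(x,u,w)=\begin{cases}x-1,&x\ge1,\\ u+1,&x=0,\end{cases}\qquad l(x,u,w)=\begin{cases}1,&x=1,\\0,&x\ne1.\end{cases}$$

Both assumptions hold, with $M=1$. Every trajectory visits the state $1$ infinitely often, so $J_\star(y)=\infty$ for all $y$.

### 2.2 An information state

An information state is a pair $z=(\mathbf r,y)$ in $\mathcal Z=[-\infty,\infty]^M\times\mathcal Y$. The entry $r^i$ is the cost already incurred if the true state is $\xi^i(y)$. After the input $u$ and the next measurement $v$, the information state becomes $F(z,u,v)=(g(\mathbf r,v,y,u),v)$, where

$$g_j(\mathbf r,v,y,u)=\sup_{i,w}\big\{r^i+l(\xi^i(y),u,w):\ f(\xi^i(y),u,w)=\xi^j(v)\big\}. \tag{6}$$

Define the $k$-step cost of a strategy from $z$ by

$$C_k(\pi,z)=\sup_{i,\,w_{0:k-1}}\Big\{r^i+\sum_{t=0}^{k-1}l(x_t,u_t,w_t):\ x_0=\xi^i(y)\Big\}, \tag{7}$$

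and put $C_\infty=\sup_kC_k$. Since $l$ is real-valued, all these sums are well defined. By Assumption 1, any trajectory can be extended by a step of cost greater than $-\epsilon$, for any $\epsilon>0$. Hence $C_k\le C_{k+1}$.

The *optimal value function* is $V_\star(z)=\inf_\pi C_\infty(\pi,z)$. Comparing (5) with (7) gives

$$V_\star(0,y)=J_\star(y),\qquad V_\star(\mathbf r,y)\le c+J_\star(y)\quad\text{if }\mathbf r\le c\mathbf 1,\ c\in\mathbb R. \tag{8}$$

**Proposition 2.** *Let Assumptions 1 and 2 hold. Given $z=(\mathbf r,y)$ and a strategy $\pi$, let $u=\pi(y)$ be its first input and $\pi'(\cdot)=\pi(y,\cdot)$ its tail. Then, for $k=0,1,\dots,\infty$,*

$$C_{k+1}(\pi,z)=\sup_{v\in\mathcal Y}C_k\big(\pi',F(z,u,v)\big). \tag{9}$$

*Proof.* Let $k$ be finite, and group the trajectories by their state $x_1=\xi^j(v)$. For fixed $(v,j)$, the objective of $C_{k+1}$ has two parts. The first, $r^i+l(\xi^i(y),u,w_0)$, depends only on $(i,w_0)$ and has supremum $g_j(\mathbf r,v,y,u)$. The second is the cost of $k$ steps of $\pi'$ from $\xi^j(v)$, which depends only on $w_{1:k}$. Taking the supremum over $j$ and $w_{1:k}$ gives $C_k(\pi',F(z,u,v))$, and taking it over $v$ gives (9). The case $k=\infty$ follows by taking the supremum over finite $k$. ∎

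### 2.3 Value iteration

For $V:\mathcal Z\to[-\infty,\infty]$, define the Bellman operators

$$\mathcal B_uV(z)=\sup_{v\in\mathcal Y}V(F(z,u,v)),\qquad \mathcal BV(z)=\inf_{u\in\mathcal U}\mathcal B_uV(z),$$

and the value iteration

$$V_0(\mathbf r,y)=\max_i r^i,\qquad V_{k+1}=\mathcal BV_k,\qquad V_\infty=\sup_kV_k.$$

The iteration is *bounded* if $V_\infty(\mathbf r,y)<\infty$ whenever no entry of $\mathbf r$ is $+\infty$.

A *feedback* is a map $\eta:\mathcal Z\to\mathcal U$, and we write $\mathcal B_\eta V(z)=\mathcal B_{\eta(z)}V(z)$. Started at $z_0=z$, it induces a strategy $\pi_z$ through $u_t=\eta(z_t)$ and $z_{t+1}=F(z_t,u_t,y_{t+1})$.

In this notation, Theorem 5 of Kjellqvist (2023) makes three assertions.

- **(a)** $J_\star(y)$ is finite for every $y$ if and only if the iteration is bounded.
- **(b)** If the iteration is bounded, it converges to $V_\star$. The limit is a fixed point of $\mathcal B$, and $J_\star(y)=V_\infty(0,y)$.
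- **(c)** If the iteration is bounded and $\eta$ attains the infimum in $\mathcal BV_\infty$, then $\mathcal B_\eta V_\infty=V_\infty$, and $\eta$ started at $\mathbf r=0$ is optimal for (5).

The next theorem determines when they hold.

**Theorem 3.** *Under Assumptions 1 and 2, the following statements hold.*

1. *$V_k=\inf_\pi C_k(\pi,\cdot)$ for every finite $k$, and $V_0\le V_1\le\dots\le V_\infty\le V_\star=\mathcal BV_\star$.*
2. *If $V\ge V_0$ and $\mathcal B_\eta V\le V$, then $C_\infty(\pi_z,z)\le V(z)$ for all $z$. In particular, a feedback that attains the infimum in $\mathcal BV_\star$ is optimal.*
3. *If $V\ge V_0$ and $\mathcal BV\le V$, then $V_\star\le V$.*
4. *$V_\infty=V_\star$ if and only if*
$$\mathcal BV_\infty\le V_\infty. \tag{10}$$
*Assertions (a)–(c) all hold if and only if the iteration is unbounded or (10) holds.*

*Proof.* **1.** Take the infimum over $\pi$ in (9). The first input $u$ and the tail $\pi'$ can be chosen independently. The term indexed by $v$ involves $\pi'$ only on sequences that begin with $v$, so $\pi'$ can be chosen separately for each $v$. The infimum over $\pi'$ therefore passes inside the supremum:

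$$\inf_\pi C_{k+1}(\pi,z)=\inf_u\,\sup_v\,\inf_{\pi'}C_k\big(\pi',F(z,u,v)\big),\qquad k=0,1,\dots,\infty.$$

For finite $k$ this is the value iteration, with the correct initial value $C_0=V_0$. For $k=\infty$ it reads $V_\star=\mathcal BV_\star$. The inequalities follow from $C_k\le C_{k+1}\le C_\infty$.

**2.** We show by induction that $C_k(\pi_z,z)\le V(z)$ for all $z$. The case $k=0$ is $V_0\le V$. On sequences that begin with $v$, the tail of $\pi_z$ agrees with $\pi_{F(z,\eta(z),v)}$. So (9) and the induction hypothesis give

$$C_{k+1}(\pi_z,z)\le\mathcal B_\eta V(z)\le V(z).$$

For the last claim, take $V=V_\star$.

**3.** Fix $c\in\mathbb R$ and let $S=\{z:V(z)<c\}$. Since $\mathcal BV\le V$, there is a feedback $\eta$ with $\mathcal B_\eta V<c$ on $S$. This feedback keeps the information state in $S$. Thus item 2 applies to the function equal to $c$ on $S$ and to $\infty$ elsewhere. We conclude that $V(z)<c$ implies $V_\star(z)\le c$, for every real $c$.

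**4.** If (10) holds, items 1 and 3 give $V_\infty\le V_\star\le V_\infty$. Conversely, $V_\star$ satisfies (10) by item 1. When $V_\infty=V_\star$, assertion (a) follows from (8), assertion (b) from item 1 and (8), and assertion (c) from items 1 and 2.

If the iteration is unbounded, then $V_\infty\le V_\star$ and (8) show that $J_\star$ is infinite somewhere. Then (a) holds, and (b) and (c) are vacuous. If the iteration is bounded and (10) fails, then (b) fails. ∎

Item 2 contains the approximation theorem of Kjellqvist (2023, Theorem 6). Condition (10) is an exchange of limits, because

$$V_\infty=\sup_k\inf_u\mathcal B_uV_k,\qquad \mathcal BV_\infty=\inf_u\sup_k\mathcal B_uV_k.$$

The original proof makes this exchange implicitly. The timer shows that it is not always valid.

**Example 1 (continued).** Over a horizon of $k$ steps, resetting with $u=k$ avoids every payment after the reset. From $y\ge1$, one payment is forced at time $y-1$. By item 1,

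$$V_k(r,y)=\begin{cases}r+1,&1\le y\le k,\\ r,&\text{otherwise},\end{cases}\qquad V_\infty(r,y)=\begin{cases}r+1,&y\ge1,\\ r,&y=0.\end{cases}$$

The iteration is bounded while $J_\star\equiv\infty$, so (a) fails. Moreover, $\mathcal B_uV_\infty(0,0)=1>0=V_\infty(0,0)$ for every $u$, so (b) and (c) fail. Requiring the minima to be attained does not help: for each $k\le\infty$, the function $u\mapsto\mathcal B_uV_k(z)$ takes at most two values.

**Remark.** Under Assumptions 1 and 2 alone, (a)–(c) become true if the iteration is continued through the ordinals, with suprema at limit ordinals, and $V_\infty$ is replaced by its final value. Since $\mathcal B$ is monotone, these iterates increase and stay below $V_\star$. They stabilize for cardinality reasons, and item 3 identifies the resulting fixed point as $V_\star$. See Maitra and Sudderth (1992) for transfinite iteration in the stochastic setting.

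To check (10) from the problem data, introduce the transition cost

$$L(x,u,x')=\sup_w\{l(x,u,w):f(x,u,w)=x'\}.$$

**Assumption 3.** $\mathcal U$ is a metric space, and for all $x,x'\in\mathcal X$ and $c\in\mathbb R$:

- (i) the function $u\mapsto L(x,u,x')$ is lower semicontinuous;
- (ii) the set $\{u:\sup_wl(x,u,w)\le c\}$ is compact.

**Theorem 4 (Convergence).** *Under Assumptions 1–3, condition (10) holds and the infimum in $\mathcal BV_\infty$ is attained everywhere. Hence (a)–(c) hold, and an optimal feedback exists.*

*Proof.* Fix $z=(\mathbf r,y)$ and let $c=V_\infty(z)$. By Theorem 3, it suffices to find $u$ with $\mathcal B_uV_\infty(z)\le c$. Any $u$ works if $c=\infty$. Any $u$ also works if all entries of $\mathbf r$ are $-\infty$, since this remains true after the update and forces $V_\infty=-\infty$. We may therefore assume that $c$ is real, no entry of $\mathbf r$ is $+\infty$, and some entry $r^i$ is real.

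Since $\mathcal BV_k(z)\le c$, we can choose inputs $a_k$, $k\ge1$, with $\mathcal B_{a_k}V_k(z)\le c+1/k$. Then

$$r^i+\sup_wl(\xi^i(y),a_k,w)\le\mathcal B_{a_k}V_0(z)\le c+1.$$

By (ii), a subsequence of $(a_k)$ converges to some $u$.

Fix $v\in\mathcal Y$, $m\ge0$ and $\epsilon>0$. Each $g_j(\mathbf r,v,y,\cdot)$ is the maximum of $r^n+L(\xi^n(y),\cdot,\xi^j(v))$ over the indices $n$ with $r^n$ real. It is therefore lower semicontinuous by (i). It is at most $c+1$ at every $a_k$, and hence at $u$. As there are finitely many $j$,

$$g(\mathbf r,v,y,u)\le g(\mathbf r,v,y,a_k)+\epsilon\mathbf 1$$

for all large $k$ in the subsequence. By (7) and item 1 of Theorem 3, $V_m$ is nondecreasing in $\mathbf r$ and grows by $\epsilon$ when $\epsilon\mathbf 1$ is added to $\mathbf r$. For such $k\ge m$ we obtain

$$V_m(F(z,u,v))\le V_k(F(z,a_k,v))+\epsilon\le c+1/k+\epsilon.$$

Let $k\to\infty$ and $\epsilon\to0$, and take the supremum over $m$ and $v$. ∎

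Neither half of Assumption 3 can be dropped. The timer satisfies (i) when $\mathcal U$ has the discrete metric. It satisfies (ii) for any metric that makes $\mathcal U$ compact.

**Example 2 (Finite input set).** If $\mathcal U$ is finite, Assumption 3 holds with the discrete metric.

**Example 3 (Finitely many linear models).** Let $\zeta_{t+1}=A\zeta_t+Bu_t+w_t$, where $\zeta_t$ is measured and $(A,B)$ is an unknown element of a finite set. Take $x=(\zeta,A,B)$ and

$$l=\zeta^{\mathsf T}Q\zeta+u^{\mathsf T}Ru-\gamma^2\|w\|^2,\qquad Q\succeq0,\quad R\succ0.$$

Then $L(x,\cdot,x')$ is either a quadratic polynomial or identically $-\infty$, and $\sup_wl=\zeta^{\mathsf T}Q\zeta+u^{\mathsf T}Ru$. Assumptions 1–3 hold.

## 3 Magnitude control

For the integrator (1), take $\xi^{\pm1}(y)=\pm y$ and $l=x^2+u^2-\gamma^2w^2$. Then

$$L(x,u,x')=x^2+u^2-\gamma^2(x'-x-u)^2,\qquad \sup_wl(x,u,w)=x^2+u^2.$$

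Assumptions 1–3 hold for every $\gamma>0$, and the update (6) becomes (3).

**Proof of Proposition 1.** If a controller achieves (2), then $J_\star(y)\le\max\{\beta(y),\beta(-y)\}<\infty$, so the iteration is bounded by (a). If the iteration is bounded, Theorem 4 shows that $J_\star$ is finite and provides an optimal feedback. This feedback achieves (2) with $\beta(x_0)=J_\star(|x_0|)$. Finally, every such feedback is a causal controller. ∎

Kjellqvist (2023, Section 3) also constructs an explicit suboptimal controller for $\gamma=4$. That construction relies on the approximation theorem, which Example 1 does not affect, and we do not repeat it.

## 4 Conclusion

Under the two original assumptions, a single identity shows that the optimal value is the least fixed point of the Bellman operator above $V_0$. Ordinary value iteration need not reach this fixed point, so the original theorem requires a correction. The iteration converges to the optimal value exactly when its limit satisfies the Bellman inequality. This is the case for finite input sets, for finitely many linear models with the quadratic costs of Example 3, and for the integrator with magnitude measurements.

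Assumption 3 is only sufficient. Realizations that store past inputs in the state, such as Example 1 of Kjellqvist (2023), generally violate its semicontinuity requirement. Theorem 3 applies to them under Assumptions 1 and 2, but condition (10) must be checked separately.
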